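# Regularization of Prox-Regular Sweeping Processes in Hilbert Space: a Finite Energy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Moreau–Yosida regularization of the sweeping process, with a Lipschitzian perturbation, when the moving set is uniformly prox-regular and merely measurable in time. The process has a solution with square integrable normal reaction if and only if, along some sequence of parameters $\lambda\downarrow0$, the regularized equations have solutions whose reactions are bounded in $L^2$. The reactions then converge strongly, and the trajectories converge uniformly with the optimal order $o(\sqrt\lambda)$. A suitable weight extends this to every absolutely continuous solution. Without the weight, the exponent 2 is sharp: in the plane, a sequence of regularized trajectories may tend to infinity although the solution is in $W^{1,p}$ for all $p<2$. We also prove convergence for the unperturbed process with right continuous bounded retraction, when the jumps are smaller than the radius of prox-regularity and the set is Hausdorff right continuous at the jump times.

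**Keywords** Moreau's sweeping process · Prox-regular set · Regularization · Measurable moving set · Strong convergence · Bounded retraction

**Mathematics Subject Classifications (2020)** Primary 34A60 · 49J52 · Secondary 34G25 · 49J53

## 1 Introduction

Let $H$ be a real Hilbert space, $I=[T_0,T]$ with $T_0<T$, and $a\in H$. We consider the sweeping process

$$(E)\quad\begin{cases}\dot u(t)\in-N_{C(t)}(u(t))+f(t,u(t))\\ u(T_0)=a,\end{cases}$$

in which the sets $C(t)$ are $\rho$-prox-regular and $f$ is Lipschitzian in its second variable. By a solution we mean an absolutely continuous mapping $u:I\to H$, starting from $a$, such that $u(t)\in C(t)$ and the inclusion holds for almost all $t$. Moreau [9, 10] introduced the problem for convex sets and $f=0$. His first method replaces the normal cone by the gradient of the squared distance. With a positive integrable *weight* $m$, this regularization reads

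$$(E_\lambda)\quad\begin{cases}\dot u_\lambda(t)=-\dfrac{m(t)}{2\lambda}\nabla d^2_{C(t)}(u_\lambda(t))+f(t,u_\lambda(t))\\ u_\lambda(T_0)=a.\end{cases}$$

The classical choice is $m=1$, and other weights amount to a change of time.

For prox-regular sets with Lipschitzian motion, $f=0$ and $m=1$, Thibault [16, Theorem 2.1] proved that $u_\lambda$ converges uniformly to the solution on a short interval. His proof gives the order $O(\sqrt\lambda)$. He deduced existence and uniqueness for absolutely continuous motions by a change of time. Perturbations were added by Sene and Thibault [15], and truncated Hausdorff distances were used by Nacry and Thibault [11]. Jourani and Vilches [6] and Narváez and Vilches [12] treated less regular sets under compactness assumptions. In these works the regularization is applied to a set which moves in a Lipschitzian way.

Discontinuous motions were regularized by Monteiro Marques [8] for convex sets of bounded variation. Krejčí, Monteiro and Recupero [7] did so for regulated translations of one prox-regular set satisfying an interior cone condition. For general discontinuous prox-regular sets, existence was obtained by other methods, by Edmond and Thibault [5] under bounded variation and by Recupero [14] under bounded retraction.

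Our main purpose is to remove every assumption on the motion except measurability. Theorem 2.1 shows that what matters is the energy of the normal reaction $f(t,u)-\dot u$. A solution of finite energy exists exactly when the regularized problems are solvable with bounded energies along a sequence $\lambda\downarrow 0$. The velocities then converge strongly, and the uniform error on $I$ is $o(\sqrt\lambda)$. No compactness or interior condition is needed.

The model for this statement is the perturbation theorem of Brezis, Crandall and Pazy [3] for maximal monotone operators; see also [2, Chapter II] and, for time dependent operators, [1]. It essentially gives the convex case. For a prox-regular set, however, the defect of monotonicity is proportional to the unknown reaction, and this has real consequences. With convex sets, $f=0$ and $m=1$, every solution is the uniform limit of $u_\lambda$ (Remark 5.1). With the complement of a moving disc, Theorem 2.3 shows that convergence can fail under any integrable bound on the speed of the solution that is not locally square integrable on $[T_0,T[$.

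Theorem 2.2 covers solutions of infinite energy, possibly discontinuous, when $f=0$ and the set has bounded retraction with admissible jumps. Theorems 2.1 and 2.2 together contain the theorem of [16]. They do not contain the results of [6, 12] on sets that are not prox-regular, nor those of [7] on inputs of unbounded variation.

## 2 Preliminaries and Statement of the Main Results

Fix $\rho\in\,]0,+\infty[$. For a nonempty closed set $S\subset H$, write $d_S(x)=d(x,S)$ and $U_\delta(S)=\{x:d_S(x)<\delta\}$. The set $S$ is *$\rho$-prox-regular* if the metric projection $\operatorname{proj}_S$ is single-valued and continuous on $U_\rho(S)$. For $x\in S$, the cone $N_S(x)$ consists of the vectors $\zeta$ for which there is $c\geqslant0$ with $\langle\zeta,x'-x\rangle\leqslant c\|x'-x\|^2$ for all $x'\in S$. For prox-regular sets it agrees with the Mordukhovich and Clarke normal cones.

We use the following facts from [4, 13]; see also [16, Section 2]. If $S$ is $\rho$-prox-regular, $x,x'\in S$, $\zeta\in N_S(x)$ and $\zeta'\in N_S(x')$, then

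$$\langle\zeta,x'-x\rangle\leqslant\frac{\|\zeta\|}{2\rho}\|x'-x\|^2,\tag{2.1}$$

and consequently

$$\langle\zeta-\zeta',x-x'\rangle\geqslant-\frac{\|\zeta\|+\|\zeta'\|}{2\rho}\|x-x'\|^2.\tag{2.2}$$

A closed set $S$ is $\rho$-prox-regular if and only if $d_S^2$ is of class $C^1$ on $U_\rho(S)$. In that case

$$\tfrac12\nabla d_S^2(x)=x-\operatorname{proj}_S(x)\in N_S(\operatorname{proj}_S(x))\quad\text{for }x\in U_\rho(S),\tag{2.3}$$

$$\|\operatorname{proj}_S(x)-\operatorname{proj}_S(x')\|\leqslant\frac{\rho}{\rho-\delta}\|x-x'\|\quad\text{for }x,x'\in U_\delta(S),\ \delta<\rho.\tag{2.4}$$

Closed convex sets are $\rho$-prox-regular for every $\rho$.

Our assumptions are the following.

**(A1)** Each $C(t)$ is nonempty, closed and $\rho$-prox-regular. For every $x\in H$, the function $t\mapsto d(x,C(t))$ is measurable, and $t\mapsto\operatorname{proj}_{C(t)}(x)$ is strongly measurable on $\{t:d(x,C(t))<\rho\}$.

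**(A2)** The mapping $f(\cdot,x)$ is Bochner integrable for every $x$, and $\|f(t,x)-f(t,x')\|\leqslant k(t)\|x-x'\|$ for some $k\in L^1(I)$.

If $H$ is separable, the measurability of the projection follows from that of the distance, by Eq. 2.3 and Pettis' theorem.

A solution of $(E_\lambda)$ is an absolutely continuous mapping on $I$, starting from $a$, which satisfies $d(u_\lambda(t),C(t))<\rho$ and the equation almost everywhere. For convex sets the restriction on the distance is dropped. The *reactions* of solutions of $(E)$ and $(E_\lambda)$ are

$$\xi=f(\cdot,u)-\dot u,\qquad\xi_\lambda=f(\cdot,u_\lambda)-\dot u_\lambda=\frac m\lambda(u_\lambda-p_\lambda),$$

where $p_\lambda(t)=\operatorname{proj}_{C(t)}(u_\lambda(t))$. The *energy* of a mapping $\zeta:I\to H$ is

$$|\zeta|_m^2:=\int_I\frac{\|\zeta(t)\|^2}{m(t)}\,dt.$$

Note that $\|\zeta\|_1\leqslant\|m\|_1^{1/2}|\zeta|_m$. For an absolutely continuous $w:I\to H$ we put $\|w\|_*=\|w\|_\infty+\|\dot w\|_1$.

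**Theorem 2.1** *Assume (A1) and (A2), and let $m\in L^1(I)$ be positive. The following assertions are equivalent.*

(a) *$(E)$ has a solution $u$ with $|\xi|_m<\infty$.*

(b) *There is a sequence $\lambda_n\downarrow0$ such that each $(E_{\lambda_n})$ has a solution on $I$ and $\sup_n|\xi_{\lambda_n}|_m<\infty$.*

*When they hold, $u$ is the only solution of $(E)$. For all small $\lambda>0$, $(E_\lambda)$ has a unique solution on $I$, and*

$$\frac{\|u_\lambda-u\|_\infty}{\sqrt\lambda}+|\xi_\lambda-\xi|_m\leqslant c\,K(\lambda),\qquad K(\lambda):=\inf_w\big(|\xi-mw|_m+\sqrt\lambda\,\|w\|_*\big).\tag{2.5}$$

*Here $c$ is independent of $\lambda$, the infimum is over absolutely continuous $w$, and $K(\lambda)\to0$ as $\lambda\downarrow0$. In particular, $\|u_\lambda-u\|_\infty=o(\sqrt\lambda)$ and $\dot u_\lambda\to\dot u$ strongly in $L^1$. If $f=0$ and $m=1$, the velocities converge strongly in $L^2$.*

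Every solution has finite energy for the weight $m=1+\|\xi\|$. Thus, under (A1) and (A2), $(E)$ has a solution if and only if (b) holds for some weight.

For the second theorem, put $\operatorname{exc}(A,B)=\sup_{x\in A}d(x,B)$. We use Moreau's one-sided condition of bounded retraction.

**(R)** Each $C(t)$ is nonempty, closed and $\rho$-prox-regular, $a\in C(T_0)$, and there is a nondecreasing right continuous function $v:I\to\mathbb R$ such that

$$d(x,C(t))\leqslant d(x,C(s))+v(t)-v(s)\quad\text{for all }x\in H\text{ and }s\leqslant t.$$

Jumps are denoted by $\Delta v(t)=v(t)-v(t^-)$, with no jump at $T_0$.

**Theorem 2.2** *Assume (R) and $f=0$. Then (A1) holds, and so do the following assertions.*

(a) *If $v$ is absolutely continuous, $(E)$ has a unique solution. It satisfies $u(t)\in C(t)$ for all $t$ and $\|\dot u\|\leqslant\dot v$ a.e. Hence Eq. 2.5 holds whenever $\int_I\dot v^2/m<\infty$.*

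(b) *Let $m=1$. Suppose that $\Delta v(s)<\rho$ for all $s$, and that*

$$\lim_{t\downarrow s}\operatorname{exc}(C(t),C(s))=0\quad\text{whenever }s<T\text{ and }\Delta v(s)>0.\tag{2.6}$$

*Then there is a unique mapping $u$ with $u(t)\in C(t)$ for all $t$ which solves the process in the sense of measures:*

$$u(t)=a-\int_{]T_0,t]}\xi\,dv,\qquad\xi(t)\in N_{C(t)}(u(t))\ \text{ and }\ \|\xi(t)\|\leqslant1\quad dv\text{-a.e.}\tag{2.7}$$

*For all small $\lambda$, $(E_\lambda)$ has a unique solution on $I$, and*

$$\lim_{\lambda\downarrow0}\ \sup_{t\in I}\Big\|u_\lambda(t)-u(t)+\sum_{T_0<s\leqslant t}e^{-(t-s)/\lambda}\Delta u(s)\Big\|=0.\tag{2.8}$$

*In particular, $u_\lambda(t)\to u(t^-)$ for every $t$, uniformly if $v$ is continuous.*

Existence and uniqueness under bounded retraction are due to Recupero [14]. What is new in Theorem 2.2 is the convergence. Condition (2.6) cannot be omitted. Indeed, let $a=0$ and $C(t)=[0,1]$, except that $C(t_1)=\{1\}$ at one interior instant. Then $u$ jumps to $1$, whereas $u_\lambda\equiv0$.

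The last theorem shows that Theorem 2.1 is sharp.

**Theorem 2.3** *Let $H=\mathbb R^2$, $a=0$, $f=0$ and $m=1$.*

(a) *Let $\gamma\in L^1(I)$ be nonnegative, with $\int_{T_0}^{T'}\gamma^2=\infty$ for some $T'<T$. There is a moving set satisfying (A1) with $\rho=1$, each $C(t)$ being the plane or the complement of an open unit disc, with the following properties. The problem $(E)$ has a unique solution, and $\|\dot u\|\leqslant\gamma$ a.e. For some sequence $\lambda_k\to0$, each $(E_{\lambda_k})$ has a unique solution on $I$, and $\|u_{\lambda_k}(t)\|\to\infty$ for every $t>T'$.*

(b) *Let $\varepsilon(\lambda)>0$ tend to $0$ as $\lambda\downarrow0$. There is a moving segment, 1-Lipschitzian for the Hausdorff distance, such that $\|u_\lambda-u\|_\infty>\varepsilon(\lambda)\sqrt\lambda$ along a sequence $\lambda\to0$.*

For instance, $\gamma(t)=(t-T_0)^{-1/2}$ in (a) gives a solution which is in $W^{1,p}$ for all $p<2$.

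## 3 Proof of Theorem 2.1

We first extend the regularized vector field to the whole space. Given $\delta\in\,]0,\rho[$, put $\delta_1=(\delta+\rho)/2$. Let $\chi$ equal $1$ on $[0,\delta]$, vanish on $[\delta_1,\infty[$, and be affine in between. Define

$$F(t,x)=\chi(d(x,C(t)))\,(x-\operatorname{proj}_{C(t)}(x))$$

on $U_\rho(C(t))$, and $F(t,x)=0$ elsewhere.

**Lemma 3.1** *One has $\|F\|\leqslant\rho$, and $F(t,\cdot)$ is Lipschitzian with a modulus depending only on $\delta$ and $\rho$. The truncated equation*

$$\dot z=f(t,z)-\frac{m(t)}\lambda F(t,z),\qquad z(T_0)=a,\tag{3.1}$$

*has a unique solution on $I$. If $d(z(t),C(t))\leqslant\delta$ a.e., then $z$ is the unique solution of $(E_\lambda)$.*

*Proof* The bound is clear, and it gives the Lipschitz estimate for two points at distance at least $\varepsilon=(\rho-\delta_1)/2$. For closer points, either both values of $F$ vanish, or both points lie in $U_{\delta_1+\varepsilon}(C(t))$ and Eq. 2.4 applies. By (A1) and (A2), the Cauchy–Lipschitz theorem then solves Eq. 3.1.

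Under the last assumption, $z$ solves $(E_\lambda)$. If another solution agrees with $z$ at $t_1<T$, both lie in $U_{\delta_1}(C(t))$ for almost all $t$ near $t_1$. By Eq. 2.4 and Gronwall's lemma, they agree on a right neighborhood of $t_1$. Uniqueness follows. □

The next lemma is the central step. Nonconvexity produces a quadratic term in the differential inequality for $\|u_\lambda-u\|^2/\lambda$, so a mere bound on the source term would only give a local result. An integration by parts shows that the source term is in fact small.

**Lemma 3.2** *Assertion (a) implies (b) and all the other conclusions of Theorem 2.1.*

*Proof* If $\tilde u$ is another solution, with reaction $\tilde\xi$, Eq. 2.2 gives

$$\frac12\frac d{dt}\|u-\tilde u\|^2\leqslant\Big(k+\frac{\|\xi\|+\|\tilde\xi\|}{2\rho}\Big)\|u-\tilde u\|^2,$$

so $\tilde u=u$. Also $K(\lambda)\to0$, because $\xi/m$ belongs to $L^2(I,m\,dt;H)$, in which the absolutely continuous mappings are dense.

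Take $\delta=\rho/2$ and $\lambda\leqslant\rho^2/4$, and let $z$ solve Eq. 3.1. Put

$$y=z-u,\qquad Y=\|y\|^2/\lambda,\qquad Z(t)=\max_{[T_0,t]}Y.$$

Let $\tau$ be the largest time in $I$ with $Z(\tau)\leqslant1$. Almost everywhere on $[T_0,\tau]$ we have $d(z(t),C(t))\leqslant\|y(t)\|\leqslant\rho/2$. Thus $z$ solves $(E_\lambda)$ there, and we use the notation $p_\lambda,\xi_\lambda$ for it.

Set $\eta=\xi_\lambda-\xi$ and $q=z-p_\lambda=\lambda\xi_\lambda/m$. Since $\|q\|\leqslant\|y\|$, the vector $p_\lambda-u=y-q$ has norm at most $2\|y\|$. By Eq. 2.2 and the definition of $q$,

$$\langle\eta,y-q\rangle\geqslant-\frac2\rho\big(2\|\xi\|+\|\eta\|\big)\|y\|^2,\qquad\langle\eta,q\rangle=\frac\lambda m\big(\|\eta\|^2+\langle\eta,\xi\rangle\big).$$

As $\dot y=f(\cdot,z)-f(\cdot,u)-\eta$, we obtain, for any absolutely continuous $w$,

$$\frac12\dot Y+\frac{\|\eta\|^2}m\leqslant\Big(k+\frac{4\|\xi\|}\rho\Big)Y+\frac2\rho\|\eta\|Y-\frac{\langle\eta,\xi-mw\rangle}m-\langle\eta,w\rangle.$$

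Young's inequality gives

$$\frac2\rho\|\eta\|Y\leqslant\frac{\|\eta\|^2}{4m}+\frac{4m}{\rho^2}Y^2,\qquad\frac{|\langle\eta,\xi-mw\rangle|}m\leqslant\frac{\|\eta\|^2}{4m}+\frac{\|\xi-mw\|^2}m.$$

Put $b=k+4\|\xi\|/\rho+4m/\rho^2\in L^1(I)$. Since $Y\leqslant1$ on $[T_0,\tau]$, we have there

$$\frac12\dot Y+\frac{\|\eta\|^2}{2m}\leqslant bY+\frac{\|\xi-mw\|^2}m-\langle\eta,w\rangle.\tag{3.2}$$

With $\kappa=1+\|k\|_1$, integration by parts yields

$$\begin{aligned}-\int_{T_0}^t\langle\eta,w\rangle&=\langle y(t),w(t)\rangle-\int_{T_0}^t\langle y,\dot w\rangle-\int_{T_0}^t\langle f(\cdot,z)-f(\cdot,u),w\rangle\\&\leqslant\kappa\|w\|_*\sqrt{\lambda Z(t)}\leqslant\tfrac14Z(t)+\kappa^2\lambda\|w\|_*^2.\end{aligned}$$

Integrate Eq. 3.2 and take the infimum over $w$. For $t\leqslant\tau$ this gives

$$\frac12Y(t)+\frac12\int_{T_0}^t\frac{\|\eta\|^2}m\leqslant\int_{T_0}^tbZ+\frac14Z(t)+\kappa^2K(\lambda)^2.\tag{3.3}$$

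The right-hand side is nondecreasing, so $Z(t)\leqslant4\kappa^2K(\lambda)^2+4\int_{T_0}^tbZ$. By Gronwall's lemma,

$$Z(\tau)\leqslant4\kappa^2e^{4\|b\|_1}K(\lambda)^2.$$

For small $\lambda$ this is less than $1$, which forces $\tau=T$. Lemma 3.1 then shows that $z$ is the unique solution of $(E_\lambda)$. The bound on $Z(T)$ and Eq. 3.3 give Eq. 2.5. Assertion (b) and the convergence of the velocities follow from it. □

For the converse we follow the scheme of [16], a Cauchy estimate followed by Mazur's lemma, with an energy bound in place of a uniform bound on the velocities. Assume (b). Write $u_n,p_n,\xi_n$ for the mappings associated with $\lambda_n$, and put $q_n=u_n-p_n=\lambda_n\xi_n/m$ and $M=\sup_n|\xi_n|_m$.

**Lemma 3.3** *The sequence $(u_n)$ converges uniformly on $I$.*

*Proof* Put $y=u_n-u_j$, $\alpha=\|\xi_n\|+\|\xi_j\|$ and $\beta=\|q_n\|+\|q_j\|<2\rho$. Applying Eq. 2.2 at $p_n$ and $p_j$, we get

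$$\frac12\frac d{dt}\|y\|^2\leqslant k\|y\|^2+\frac\alpha{2\rho}(\|y\|+\beta)^2+\alpha\beta\leqslant\Big(k+\frac\alpha\rho\Big)\|y\|^2+3\alpha\beta.$$

The Cauchy–Schwarz inequality gives $\int_I\alpha\leqslant2M\|m\|_1^{1/2}$ and $\int_I\alpha\beta\leqslant2M^2(\lambda_n+\lambda_j)$. By Gronwall's lemma, $(u_n)$ is a Cauchy sequence. □

**Lemma 3.4** *The limit $u$ of $(u_n)$ is a solution of $(E)$ with finite energy.*

*Proof* Along a subsequence, $(\xi_n,\|\xi_n\|)$ converges weakly in $L^2(I,dt/m;H\times\mathbb R)$, hence weakly in $L^1$, to a pair $(\xi,\sigma)$ with $|\xi|_m\leqslant M$. Passing to the limit in the integral form of $(E_{\lambda_n})$ shows that $u$ is absolutely continuous, $u(T_0)=a$ and $\dot u=f(\cdot,u)-\xi$.

The functions $r_n=\|u-p_n\|\leqslant\|u-u_n\|_\infty+\|q_n\|$ are uniformly bounded, and $\int_Imr_n^2\to0$. Therefore $u(t)\in C(t)$ a.e., and $\varepsilon_n:=\|\xi_n\|(r_n+r_n^2/\rho)$ tends to $0$ in $L^1$. By Eq. 2.1, for almost all $t$,

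$$\langle\xi_n(t),x-u(t)\rangle\leqslant\frac{\|\xi_n(t)\|}\rho\|x-u(t)\|^2+\varepsilon_n(t)\quad\text{for all }x\in C(t).$$

This inequality is preserved by convex combinations of the triples $(\xi_n,\|\xi_n\|,\varepsilon_n)$. By Mazur's lemma, some sequence of such combinations converges a.e. to $(\xi,\sigma,0)$. Hence, for almost all $t$,

$$\langle\xi(t),x-u(t)\rangle\leqslant\frac{\sigma(t)}\rho\|x-u(t)\|^2\quad\text{for all }x\in C(t),$$

that is, $\xi(t)\in N_{C(t)}(u(t))$. □

Theorem 2.1 is proved.

## 4 Proof of Theorem 2.2

In this section (R) holds and $f=0$. We normalize $v(T_0)=0$ and put $V=v(T)$.

**Lemma 4.1** *Assumption (A1) is satisfied.*

*Proof* Fix $x$ and put $g(t)=d(x,C(t))$. Since $g-v$ is nonincreasing, $g$ is Borel, and $g$ and $v$ are continuous outside a countable set. Let $s\leqslant t$ belong to $\{g<\rho\}$, and let $p(s),p(t)$ be the projections of $x$. Choose $x'\in C(t)$ with $\|x'-p(s)\|\leqslant2(v(t)-v(s))$. By Eq. 2.1,

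$$\Big(1-\frac{g(t)}\rho\Big)\|x'-p(t)\|^2\leqslant\|x-x'\|^2-g(t)^2\leqslant\big(g(s)+2v(t)-2v(s)\big)^2-g(t)^2.$$

Thus $p$ is continuous at every point of $\{g<\rho\}$ where $g$ and $v$ are continuous. It is therefore strongly measurable. □

The following lemma extends [16, Lemma 3.2]. Put

$$G_\lambda(t)=\int_{]T_0,t]}\exp\Big(-\frac1\lambda\int_s^tm\Big)\,dv(s).$$

**Lemma 4.2** *If $G_\lambda\leqslant\delta$ on $I$ for some $\delta\in\,]0,\rho[$, then $(E_\lambda)$ has a unique solution on $I$, and $d(u_\lambda(t),C(t))\leqslant G_\lambda(t)$ for all $t$.*

*Proof* Let $z$ solve Eq. 3.1, and put $g(t)=d(z(t),C(t))$ and $\psi(r)=r\chi(r)$. For $s\leqslant t$, (R) gives

$$(g-v)(t)-(g-v)(s)\leqslant d_{C(t)}(z(t))-d_{C(t)}(z(s))\leqslant\int_s^t\|\dot z\|.\tag{4.1}$$

So $g-v$ is the sum of an absolutely continuous function and a nonincreasing one. Its increments are therefore at most the integrals of its derivative.

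Divide Eq. 4.1 by $t-s$ and let $s\uparrow t$. We find that this derivative is at most $-m\psi(g)/\lambda$ a.e. Indeed, if $0<g(t)<\rho$ this follows from Eq. 2.3. If $g(t)=0$, the middle term in Eq. 4.1 is nonpositive. If $g(t)\geqslant\rho$, then $\dot z(t)=0$.

On the other hand, $G_\lambda-v$ is absolutely continuous with derivative $-mG_\lambda/\lambda=-m\psi(G_\lambda)/\lambda$. If $L$ is a Lipschitz modulus of $\psi$, the function $\varphi=g-G_\lambda$ thus satisfies $\varphi(T_0)=0$ and

$$\varphi(t)\leqslant\varphi(s)+\frac L\lambda\int_s^tm|\varphi|\quad\text{for }s\leqslant t.$$

Suppose $\varphi(t_2)>0$, and let $t_1=\sup\{s\leqslant t_2:\varphi(s)\leqslant0\}$. Letting $s$ tend to $t_1$ within this set gives $\varphi(t)\leqslant(L/\lambda)\int_{t_1}^tm\varphi$ on $[t_1,t_2]$. Gronwall's lemma yields $\varphi(t_2)\leqslant0$, a contradiction. So $g\leqslant G_\lambda\leqslant\delta$, and Lemma 3.1 applies. □

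For $m=1$ and $v(t)=\gamma(t-T_0)$ with a constant $\gamma>0$, one has $G_\lambda(t)\leqslant\gamma\min\{\lambda,t-T_0\}$. Hence $u_\lambda$ exists for every $\lambda$ on $[T_0,T_0+\theta]\cap I$ when $\theta<\rho/\gamma$, with $\|\dot u_\lambda\|\leqslant\gamma$. This includes the corresponding assertion of [16].

To prove (a), take $m=\dot v+\varepsilon$ with $\varepsilon>0$. Then $G_\lambda\leqslant\lambda$. For $\lambda<\rho$, Lemma 4.2 gives $d(u_\lambda(t),C(t))\leqslant\lambda$ for all $t$, so $\|\xi_\lambda\|\leqslant m$ and $|\xi_\lambda|_m^2\leqslant\|m\|_1$. Theorem 2.1 provides the unique solution $u$. In the limit, $u(t)\in C(t)$ for all $t$ and $\|\dot u\|\leqslant\dot v+\varepsilon$ a.e. As $\varepsilon$ is arbitrary, (a) follows.

We turn to (b). If $V=0$, then $u=u_\lambda\equiv a$, so assume $V>0$. Put $J=\max_I\Delta v<\rho$. For completeness we derive existence from (a), using Recupero's idea [14] of filling in the jumps.

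**Lemma 4.3** *There is a mapping $u$ satisfying Eq. 2.7, with $u(t)\in C(t)$ for all $t$.*

*Proof* For $\sigma\in[0,V]$ define

$$\tau(\sigma)=\min\{t:v(t)\geqslant\sigma\},\qquad D(\sigma)=\{x:d(x,C(\tau(\sigma)))\leqslant v(\tau(\sigma))-\sigma\}.$$

Then $0\leqslant v(\tau(\sigma))-\sigma\leqslant\Delta v(\tau(\sigma))\leqslant J$, and

$$d(x,D(\sigma))=\big(d(x,C(\tau(\sigma)))-v(\tau(\sigma))+\sigma\big)^+.$$

By this formula and the $C^1$ characterization, $D(\sigma)$ is $(\rho-J)$-prox-regular. The formula also shows that $D$ satisfies (R) with the function $\sigma\mapsto\sigma$. By (a), the process associated with $D$ has a 1-Lipschitzian solution $z$ starting from $a$. Put $u(t)=z(v(t))$. Since $v(\tau(v(t)))=v(t)$, we have $u(t)\in C(\tau(v(t)))\subset C(t)$.

Let $t$ be a jump time of $v$, and $x=u(t^-)=z(v(t^-))$. On $]v(t^-),v(t)]$ we have $\tau=t$, so $d(x,C(t))\leqslant\Delta v(t)$. On this interval the curve $\sigma\mapsto\operatorname{proj}_{D(\sigma)}(x)$ rests at $x$ and then runs along the segment from $x$ to $\operatorname{proj}_{C(t)}(x)$. It solves the process associated with $D$, so it equals $z$. Hence $u(t)=\operatorname{proj}_{C(t)}(x)$, and $\xi(t):=-\Delta u(t)/\Delta v(t)$ belongs to $N_{C(t)}(u(t))$ and has norm at most $1$.

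At the other times put $\xi(t)=-\dot z(v(t))$, using a Borel representative of $\dot z$. The measure $dv$ is the image of Lebesgue measure under $\tau$. When $t=\tau(\sigma)$ is not a jump time, $v(t)=\sigma$ and $D(\sigma)=C(t)$. The conditions on $\xi$ in Eq. 2.7 follow, and

$$\int_{]T_0,t]}\xi\,dv=\int_0^{v(t)}\xi(\tau(\sigma))\,d\sigma=-\int_0^{v(t)}\dot z=a-u(t).\qquad\square$$

**Lemma 4.4** *For small $\lambda$, $(E_\lambda)$ has a unique solution on $I$. Every mapping $u$ as in Lemma 4.3 satisfies Eq. 2.8.*

*Proof* Fix $\delta\in\,]J,\rho[$. By compactness there is $\ell>0$ such that $v(t)-v(s)\leqslant(J+\delta)/2$ whenever $0\leqslant t-s\leqslant\ell$. Hence $G_\lambda\leqslant(J+\delta)/2+Ve^{-\ell/\lambda}\leqslant\delta$ for small $\lambda$, and Lemma 4.2 applies.

Use the representative $\dot u_\lambda=(p_\lambda-u_\lambda)/\lambda$, which is defined for every $t$ and has norm at most $G_\lambda/\lambda$. We have $G_\lambda\leqslant V$ and, by Fubini's theorem, $\int_IG_\lambda/\lambda\leqslant V$. Put

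$$j(t)=\sum_{T_0<s\leqslant t}e^{-(t-s)/\lambda}\Delta u(s),\qquad y=u_\lambda-u+j,\qquad\zeta=\dot u_\lambda-\frac j\lambda,\qquad h=p_\lambda-u.$$

Let $dv^c$ be the nonatomic part of $dv$. The mapping $y$ is continuous with bounded variation, $y(T_0)=0$, and

$$dy=\zeta\,dt+\xi\,dv^c,\qquad h=y+\lambda\zeta,\qquad\lambda\|\zeta\|\leqslant2G_\lambda,\qquad\|h\|\leqslant3V.$$

We estimate the two parts of $\langle y,dy\rangle$. By Eq. 2.1 and $G_\lambda<\rho$, we have $dv^c$-a.e.

$$\langle\xi,y\rangle\leqslant\frac{\|h\|^2}{2\rho}+2G_\lambda\leqslant\frac{\|y\|^2}\rho+6G_\lambda.\tag{4.2}$$

For a jump time $s\leqslant t$, put

$$\omega(s,t)=\min\{3V,\ \operatorname{exc}(C(t),C(s))+v(t)-v(s)\}.$$

By (R), $\omega(s,\cdot)$ is nondecreasing, and by Eq. 2.6 it tends to $0$ as $t\downarrow s$. The distance from $u(s)+h(t)$ to $C(s)$ is at most $\omega(s,t)$. So Eq. 2.1 gives, with $c_1=1+9V/(2\rho)$,

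$$\langle\xi(s),h(t)\rangle\leqslant\omega(s,t)+\frac{(\|h(t)\|+\omega(s,t))^2}{2\rho}\leqslant\frac{\|h(t)\|^2}{2\rho}+c_1\omega(s,t).$$

Multiply by $\lambda^{-1}e^{-(t-s)/\lambda}\Delta v(s)$ and sum over $s$. Then add the inequality $\langle\dot u_\lambda,h\rangle\leqslant G_\lambda\|h\|^2/(2\lambda\rho)$, which follows from Eq. 2.1 at $p_\lambda(t)$. The result is

$$\langle\zeta,h\rangle\leqslant\frac{G_\lambda}{\lambda\rho}\|h\|^2+c_1R_\lambda,\qquad R_\lambda(t):=\sum_{T_0<s\leqslant t}\frac{e^{-(t-s)/\lambda}}\lambda\,\omega(s,t)\,\Delta v(s).$$

By convexity, $\|h\|^2\leqslant\frac\rho{\rho-\delta}\|y\|^2+\frac\rho\delta\lambda^2\|\zeta\|^2$. Since $G_\lambda\leqslant\delta$, we deduce

$$\langle\zeta,y\rangle=\langle\zeta,h\rangle-\lambda\|\zeta\|^2\leqslant\frac{G_\lambda}{\lambda(\rho-\delta)}\|y\|^2+c_1R_\lambda.\tag{4.3}$$

Now $\frac12\|y(t)\|^2=\int_{]T_0,t]}\langle y,dy\rangle$. Equations 4.2 and 4.3 and Gronwall's lemma for nonatomic measures give

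$$\|y\|_\infty^2\leqslant\exp\Big(\frac{2V}{\rho-\delta}+\frac{2V}\rho\Big)\Big(12\int_IG_\lambda\,dv^c+2c_1\int_IR_\lambda\,dt\Big).$$

Both integrals tend to $0$ by dominated convergence. For the first, $G_\lambda(t)\to\Delta v(t)$, which vanishes $dv^c$-a.e. For the second, $\sum_s\Delta v(s)\leqslant V$, and for each jump time $s$ the number $\int_s^T\lambda^{-1}e^{-(t-s)/\lambda}\omega(s,t)\,dt$ is at most $3V$ and tends to $0$. □

Since $j(t)\to\Delta u(t)$, Eq. 2.8 gives $u_\lambda(t)\to u(t^-)$. The left limits of $u$ are thus uniquely determined. So is $u$, because Eqs. 2.1 and 2.7 imply $u(t)=\operatorname{proj}_{C(t)}(u(t^-))$. Theorem 2.2 is proved.

## 5 Proof of Theorem 2.3

We identify $\mathbb R^2$ with $\mathbb C$ and begin with (a). Choose $t_0\in[T_0,T']$ such that $\gamma^2$ is not integrable on any of the sets $W(\delta)=\{t\in I:|t-t_0|\leqslant\delta\}$, $\delta>0$.

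We work in a frame attached to the solution. Call a *configuration* a measurable pair $(D,w)$ such that each $D(t)$ is $\mathbb C$ or the complement of an open unit disc, and

$$0\in D(t),\qquad-w(t)\in N_{D(t)}(0),\qquad|w(t)|\leqslant\gamma(t).$$

It is *idle* at $t$ if $D(t)=\mathbb C$ and $w(t)=0$. Given a configuration, $u(t)=\int_{T_0}^tw$ solves $(E)$ for $C(t)=u(t)+D(t)$. This solution is unique, as at the start of the proof of Lemma 3.2. In terms of $y=u_\lambda-u$, the equation $(E_\lambda)$ becomes

$$\dot y=\frac1\lambda\big(\operatorname{proj}_{D(t)}(y)-y\big)-w,\qquad y(T_0)=0.\tag{5.1}$$

If the disc has center $c$ and $|y-c|=1-g$ with $0\leqslant g<1$, then

$$\operatorname{proj}_{D(t)}(y)-y=\frac g{1-g}(y-c).\tag{5.2}$$

**Lemma 5.1** *Let $(D,w)$ be a configuration with $w$ bounded and all discs contained in $B(0,R)$, where $R\geqslant1$. Suppose it is idle on $W(\delta)$, where $t_0+\delta<T$. For every small $\lambda>0$ there are $\delta'\in\,]0,\delta/2[$ and a configuration $(D',w')$ with the following properties.*

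(i) *It equals $(D,w)$ outside $W(\delta)$ and is idle on $W(\delta')$. The mapping $w'$ and the union of the discs are bounded.*

(ii) *For every configuration equal to $(D',w')$ outside $W(\delta')$, Eq. 5.1 has a unique solution on $I$, and its modulus is at least $R$ on $[t_0+\delta,T]$.*

*Proof* Put $t_1=\max\{T_0,t_0-\delta\}$, $t_2=t_0+\delta/2$ and $t_3=t_0+\delta$. By monotone convergence, we can fix $N$ so large that

$$\sigma:=\min\{\gamma,N\}\,\mathbf 1_{\{1/N\leqslant|t-t_0|\leqslant\delta/2\}}\quad\text{satisfies}\quad\int_I\sigma^2\geqslant\frac{128}\delta.$$

By Theorem 2.1, for small $\lambda$ the solution $y$ of Eq. 5.1 for $(D,w)$ exists and satisfies $|y|\leqslant\sqrt\lambda\leqslant1/4$. We also require $\lambda N\leqslant1/2$. We keep $y$ on $[T_0,t_1]$. On $[t_1,t_3]$ we construct its continuation $y=re^{i\phi}$ together with the new configuration.

*Step 1: the motion of $u$ makes $r^2/\lambda$ large.* For $t\in[t_1,t_2]$ and $r\in[0,1]$, define $g$, $\alpha$ and $\beta\in[0,\pi/2]$ by

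$$g=\min\Big\{r,\frac{\lambda\sigma}2\Big\},\qquad\alpha=\frac g{\lambda(1-g)},\qquad\cos\beta=\frac{r^2+2g-g^2}{2r},$$

with $\beta=0$ if $r=0$. Note that $g\leqslant1/4$, $\alpha\leqslant2\sigma/3$, and $\beta=0$ whenever $g=r$. Consider the system

$$\dot r=\alpha r+(\sigma-\alpha)\cos\beta,\qquad\dot\phi=\frac{(\sigma-\alpha)\sin\beta}r,\tag{5.3}$$

where the last quotient is $0$ if $g=r$. The first right-hand side is nonnegative, bounded, measurable in $t$ and continuous in $r$. The second is bounded by $2/\lambda$. Carathéodory's theorem gives $r$ as long as $r<1$, and $\phi$ is then obtained by integration.

Since $r\cos\beta\leqslant r^2/2+g$, we have $\frac d{dt}r^2\leqslant2\sigma r^2+\lambda\sigma^2$. Hence $r=O(\sqrt\lambda)$ uniformly. For small $\lambda$, the solution therefore exists on $[t_1,t_2]$ and $r\leqslant1/4$ there.

We also have $(2r+\lambda N)\cos\beta\geqslant\lambda\sigma$. This is clear if $g=r$, and otherwise $2r\cos\beta\geqslant2g=\lambda\sigma$. It follows that

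$$\frac d{dt}(r^2+\lambda Nr)\geqslant\frac{\lambda\sigma^2}3.$$

As $\lambda Nr=O(\lambda^{3/2})$, for small $\lambda$ we get

$$r(t_2)^2\geqslant\frac\lambda4\int_I\sigma^2\geqslant\frac{32\lambda}\delta.\tag{5.4}$$

Where $\sigma=0$, let the configuration be idle. Elsewhere take the disc centered at $c=e^{i(\phi+\beta)}$, and $w'=-\sigma c$. Then $0$ is on the boundary circle, $-w'\in N_{D'(t)}(0)$, and $|y-c|=1-g$. Equation 5.3 says that $\dot y=\alpha(y-c)-w'$. By Eq. 5.2, this is Eq. 5.1.

*Step 2: the disc carries $y$ away while $u$ is at rest.* Put $R'=R+\|\gamma\|_1+1$, $\hat r=\min\{r,1\}$ and $\mu=\hat r^2/(4\lambda)$. From time $t_2$ until $r=R'$, let

$$\dot r=\frac{\mu\hat r}4=\frac{\hat r^3}{16\lambda},\qquad r\dot\phi=\sqrt{\mu^2-\dot r^2},$$

so that $|\dot y|=\mu$. By Eq. 5.4, for small $\lambda$ this takes a time at most

$$\frac{8\lambda}{r(t_2)^2}+16\lambda R'\leqslant\frac\delta2.$$

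During this time take $w'=0$ and the disc centered at $c=y-(1-\lambda\mu)\dot y/\mu$. Then $|y-c|=1-\lambda\mu$ with $\lambda\mu\leqslant1/4$, and Eq. 5.2 again gives Eq. 5.1. The origin is outside the open disc, because $\langle y,\dot y\rangle/\mu=r\hat r/4$ and so

$$|c|^2=r^2-(1-\lambda\mu)\frac{r\hat r}2+(1-\lambda\mu)^2\geqslant1+\frac{r^2-\hat r^2}2\geqslant1.$$

Let the configuration be idle for the rest of $[t_2,t_3]$. For $t\geqslant t_3$ put $y(t)=y(t_3)-\int_{t_3}^tw$. Then $|y(t)|\geqslant R+1$, so $y(t)\in D(t)$ and Eq. 5.1 holds. This defines $(D',w')$, and (i) holds for any $\delta'<\min\{1/N,\delta/2\}$.

*Step 3: stability.* By construction, $d(y(t),D'(t))\leqslant1/4$ on $I$ and $|y|\leqslant1/4$ on $W(\delta')$. Let $(\tilde D,\tilde w)$ be a configuration as in (ii). Let $\tilde y$ solve the corresponding Eq. 5.1, truncated as in Lemma 3.1 at the level $1/2$. For an absolute constant $L$, Gronwall's lemma gives

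$$\|\tilde y-y\|_\infty\leqslant e^{L(T-T_0)/\lambda}\int_{W(\delta')}\Big(\frac1\lambda+\gamma\Big).$$

Choose $\delta'$ so small that the right-hand side is at most $1/4$. Then $d(\tilde y(t),\tilde D(t))\leqslant1/2$ outside $W(\delta')$. The same holds on $W(\delta')$, since $0\in\tilde D(t)$. By Lemma 3.1, $\tilde y$ is the unique solution of Eq. 5.1, and $|\tilde y|\geqslant R$ on $[t_3,T]$. □

Start from the configuration which is idle everywhere, and apply the lemma repeatedly. At stage $k$ use a radius $R_k\geqslant k$, a parameter $\lambda_k\leqslant1/k$, and as $\delta_k$ the number $\delta'$ of the preceding stage. Then $\delta_k\to0$, so the configurations are eventually constant at each $t\neq t_0$. Let the limit configuration be idle at $t_0$.

For every $k$, this configuration agrees outside $W(\delta_{k+1})$ with the one produced at stage $k$. By (ii), $|u_{\lambda_k}-u|\geqslant k$ on $[t_0+\delta_k,T]$. This proves (a).

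For (b), put $\ell_k=4^{-k}(T-T_0)$ and $I_k=[T_0+2\ell_k,T_0+3\ell_k]$ for $k\geqslant1$. Set

$$r_k=\frac{\ell_k}{2\pi n_k},\qquad\lambda_k=\frac{12r_k^2}{\ell_k},$$

with the integer $n_k$ so large that $\lambda_k\leqslant1/k$ and $\varepsilon(\lambda_k)\leqslant\sqrt{\ell_k/48}$. Let $c$ be a 1-Lipschitzian real function equal to $r_k$ on each $I_k$. Let $u=0$ outside these intervals. On $I_k$, let $u$ start from $0$ and run $n_k$ times, at unit speed, around the circle of center $r_k$ and radius $r_k$. The segment $C(t)=[c(t),u(t)]$ moves in a 1-Lipschitzian way, and $u$ solves $(E)$ because $\dot u$ is orthogonal to it.

Take $\lambda=\lambda_k$ and suppose that $|u_\lambda-u|\leqslant r_k/2$ on $I_k$. Each half turn lasts $\pi r_k$ and displaces $u_\lambda$ by at least $r_k$. Hence $\int_{I_k}|\dot u_\lambda|^2\geqslant\ell_k/\pi^2$. On $I_k$ the convex set $C(t)$ contains the fixed point $r_k$, so

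$$\frac12\frac d{dt}|u_\lambda-r_k|^2\leqslant-\lambda|\dot u_\lambda|^2.$$

Integrating over $I_k$ gives $12r_k^2/\pi^2\leqslant\frac12(3r_k/2)^2$, which is false. Therefore

$$\|u_{\lambda_k}-u\|_\infty>\frac{r_k}2=\sqrt{\frac{\lambda_k\ell_k}{48}}\geqslant\varepsilon(\lambda_k)\sqrt{\lambda_k}.$$

Theorem 2.3 is proved.

**Remark 5.1** The divergence in (a) is due to nonconvexity. Suppose that (A1) holds with convex sets, $f=0$, $m=1$, and that $u$ is any solution. In the notation of Lemma 3.2, monotonicity gives

$$\frac12\frac d{dt}\|y\|^2\leqslant\langle\xi,q\rangle-\frac{\|q\|^2}\lambda\leqslant\min\Big\{\|\xi\|\|y\|,\ \frac\lambda4\|\xi\|^2\Big\}.$$

Thus, for every $N>0$,

$$\frac12\|y\|_\infty^2\leqslant\|y\|_\infty\int_{\{\|\xi\|>N\}}\|\xi\|+\frac{\lambda N^2}4(T-T_0).$$

Letting $\lambda\downarrow0$ and then $N\to\infty$ shows that $u_\lambda\to u$ uniformly, whether or not the energy is finite.
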